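\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{\textbf{Converse recoverability: which rotated Petz maps bound the
conditional mutual information?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The conditional mutual information $I(A;B|C)$ of a finite-dimensional positive
definite state is at most the max-relative entropy between the state and its
reconstruction by a rotated Petz map, maximized over all real rotation
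parameters $t$. We determine which rotations such a bound needs. Suppose that
this reconstruction error is at most a fixed $\varepsilon>0$ for
$|t|\leq\gamma\log\log d$, where $d$ bounds the dimension of the untouched
system $B$, and $A$ and $C$ are unrestricted. As $d\to\infty$, the largest
possible conditional mutual information tends to $\varepsilon$ if
$\gamma>1/(2\pi)$, and grows as $(\log d)^{1-2\pi\gamma+o(1)}$ if
$0\leq\gamma<1/(2\pi)$. If the error is instead averaged against a finite
measure, then a dimension-independent bound exists exactly when the measure
dominates a positive multiple of the density
$\frac{\pi}{2}\operatorname{sech}^{2}(\pi t)$, and we find the best constant.
In particular, the conjectured upper bound in terms of the unrotated Petz map
is false. We also show that, even with all rotations available, the
$\alpha$-$z$ R\'{e}nyi relative entropy gives a dimension-independent bound
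only in the known case $z\leq\alpha-1$.
\end{abstract}

\section{Introduction}

A tripartite quantum state is a Markov chain if a lost system $A$ can be
rebuilt from a system $C$, with its correlations to a third system $B$ intact.
These are exactly the states whose conditional mutual information $I(A;B|C)$
vanishes, so that strong subadditivity \cite{LR73} is saturated, and the
rebuilding can then be done by the Petz recovery map \cite{Pet86,HJPW04}. One
would like to have this equivalence in an approximate form and in both
directions. A small conditional mutual information should allow a good
recovery, and a good recovery should certify that the conditional mutual
information is small.

Fawzi and Renner established the first direction \cite{FR15}. Wilde then used
complex interpolation to prove a two-sided statement, in terms of a family of
\textit{rotated Petz maps} indexed by a real parameter $t$ \cite{Wil15}. Its
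converse half says that, for a positive definite state, $I(A;B|C)$ is at most
the supremum over $t$ of the max-relative entropy between the state and its
reconstruction. Both halves were later turned into averages over $t$ against
an explicit density \cite{JRSWW18,DW16,SBT17}. The best converse of this kind
that we know is due to Rubboli, Arqand, and Wilde \cite{RAW26}. It uses a
divergence smaller than the max-relative entropy and is exact for classical
states.

All of these converses ask for information about the whole family of maps. For
classical states the rotation has no effect, and it was conjectured that $t=0$
is enough in general \cite{BSW15,Wil15}. (The companion conjecture for the
fidelity lower bound is known to fail for general channels \cite{Bha23}.)
Continuity of entropy does give a converse from any single recovery channel,
but at the price of a factor $\log d$, where $d$ is the dimension of $B$
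\cite{BSW15,FR15}. Sutter and Renner showed that some dependence on dimension
is unavoidable for arbitrary recovery channels \cite{SR18}. Their examples are
classical, and so they cannot decide the matter for Petz maps. Thus the known
bounds pay $\log d$ for one rotation and nothing for all rotations. How much of
the family is really needed? We have not found this question in the literature.

This paper answers it for positive definite states in finite dimensions. Our
main result (Theorem~\ref{thm:window}) says that, with error measured by the
max-relative entropy and no restriction on $A$ and $C$, one must test the
rotations with
\begin{equation}
|t|\leq\Big(\frac{1}{2\pi}+o(1)\Big)\log\log d,
\end{equation}
and that these suffice. Below this threshold we find the exact power of
$\log d$ by which the conditional mutual information can escape detection. We
then characterize the finite measures on $t$ that give a dimension-independent
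converse, and find the best constant for each (Theorem~\ref{thm:weights}).
Neither a bounded set of rotations nor a Gaussian weight will do. Finally, we
show that the range of $\alpha$-$z$ R\'{e}nyi relative entropies covered by
\cite{RAW26} cannot be enlarged (Theorem~\ref{thm:divergences}).

Section~\ref{sec:background} fixes notation and recalls the results that we
use. Section~\ref{sec:main} contains the two main theorems, and
Section~\ref{sec:construction} builds the states behind them.
Section~\ref{sec:consequences} treats the unrotated Petz map, other
divergences, and related entropy inequalities. Section~\ref{sec:discussion}
lists what remains open. One quantitative estimate is deferred to
Appendix~\ref{app:window}.

\section{Background}
\label{sec:background}

All Hilbert spaces carrying states are finite-dimensional, logarithms are
natural, and identity tensor factors are suppressed. We write $\pi_{B}$ for the
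maximally mixed state on $B$, $D$ for the quantum relative entropy, and
$D_{\max}(\rho\Vert\tau)\equiv\log\min\{c:\rho\leq c\tau\}$. For a positive
definite operator $\sigma_{AC}$, the rotated Petz map of \cite{Wil15} is the
channel
\begin{equation}
\cR_{\sigma}^{t}(X_{C})\equiv\sigma_{AC}^{1/2+it}\sigma_{C}^{-1/2-it}\,X_{C}\,
\sigma_{C}^{-1/2+it}\sigma_{AC}^{1/2-it}.
\end{equation}
It sends $\sigma_{C}$ to $\sigma_{AC}$, and
$\cR_{\sigma\otimes\sigma'}^{t}=\cR_{\sigma}^{t}\otimes\cR_{\sigma'}^{t}$.

For $X_{AC}\geq0$, not necessarily normalized, define the relative entropy
difference
\begin{equation}
\Delta_{\sigma}(X)\equiv\Tr\{X_{AC}[\log X_{AC}-\log\sigma_{AC}]\}
-\Tr\{X_{C}[\log X_{C}-\log\sigma_{C}]\}.
\end{equation}
It is non-negative \cite{Lin75} and homogeneous of degree one in $X$. Neither
$\Delta_{\sigma}$ nor $\cR_{\sigma}^{t}$ changes when $\sigma$ is rescaled. From
the definition,
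\begin{equation}
\Delta_{\sigma\otimes\sigma'}(X\otimes X')=\Tr\{X'\}\Delta_{\sigma}(X)
+\Tr\{X\}\Delta_{\sigma'}(X').\label{eq:tensor}
\end{equation}
Recall that $I(A;B|C)\equiv H(A|C)-H(A|BC)$. If
$\rho_{ABC}=\sum_{b}X_{AC}^{b}\otimes\proj{b}_{B}$ is a state with
$\rho_{AC}=\sigma$, then
\begin{equation}
I(A;B|C)_{\rho}=\sum_{b}\Delta_{\sigma}(X^{b}).\label{eq:classical-B}
\end{equation}

The following probability density appears throughout:
\begin{equation}
\beta(t)\equiv\frac{\pi}{2\cosh^{2}(\pi t)},\qquad
\int_{-a}^{a}\beta(t)\,dt=\tanh(\pi a),\qquad
\int\beta(t)e^{ixt}\,dt=\frac{x/2}{\sinh(x/2)}.\label{eq:beta}
\end{equation}
It is the density $\beta_{0}$ of \cite{JRSWW18}, rescaled to the parameter $t$
of \cite{Wil15}. It enters through a limiting form of Hirschman's three-line
theorem \cite{Hir52}.

\begin{theorem}
\label{thm:hirschman}Let $f$ be entire and bounded on
$0\leq\operatorname{Re}z\leq1/2$, and let $u$ be bounded and measurable.
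Suppose that $f(0)=1$, $|f(it)|\leq1$, and $|f(1/2+it)|^{2}\leq e^{u(t)}$ for
all real $t$. Then $\operatorname{Re}f'(0)\leq\int\beta(t)u(t)\,dt$.
\end{theorem}

Indeed, Hirschman's theorem gives
$\log|f(x)|\leq\frac{1}{2}\int\frac{\sin(2\pi x)}{\cosh(2\pi t)+\cos(2\pi x)}
u(t)\,dt$ for $0<x<1/2$, and one divides by $x$ and lets $x\searrow0$.

For $\alpha\in(0,1)\cup(1,\infty)$ and $z>0$, the $\alpha$-$z$ R\'{e}nyi
relative entropy \cite{AD15} is
\begin{equation}
D_{\alpha,z}(\rho\Vert\tau)\equiv\frac{1}{\alpha-1}\log\Tr\Big\{\big(
\rho^{\alpha/2z}\tau^{(1-\alpha)/z}\rho^{\alpha/2z}\big)^{z}\Big\}.
\end{equation}
Set $D^{\sharp}\equiv\lim_{\alpha\searrow1}D_{\alpha,\alpha-1}$. On positive
definite states, $D\leq D^{\sharp}\leq D_{\alpha,\alpha-1}\leq D_{\max}$ for
every $\alpha>1$ \cite[Section~II]{RAW26}. The converse mentioned in the
introduction is as follows.

\begin{theorem}[{\cite[Eq.~(6)]{RAW26}}]
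\label{thm:RAW}Every positive definite state $\rho_{ABC}$ satisfies
\begin{equation}
I(A;B|C)_{\rho}\leq\int\beta(t)\,D^{\sharp}\big(\rho_{ABC}\big\Vert
\cR_{\rho_{AC}}^{t}(\rho_{BC})\big)\,dt.
\end{equation}
\end{theorem}

\section{Upper bounds on the conditional mutual information}
\label{sec:main}

We begin by naming the recovery error and the worst case that it allows.

\begin{definition}
\label{def:profile}For a state $\rho_{ABC}$ with $\rho_{AC}$ positive definite,
let
\begin{equation}
\tau_{t}\equiv\cR_{\rho_{AC}}^{t}(\rho_{BC}),\qquad
E_{\rho}(t)\equiv D_{\max}(\rho_{ABC}\Vert\tau_{t}).
\end{equation}
Let $\Psi(a,d,\varepsilon)$ be the supremum of $I(A;B|C)_{\rho}$ over positive
definite states with $\dim B\leq d$ and $E_{\rho}(t)\leq\varepsilon$ for all
$|t|\leq a$. The dimensions of $A$ and $C$ are arbitrary.
\end{definition}

The lower bounds in this section come from two families of states. Part (i)
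below is proved in Section~\ref{sec:construction} and part (ii) in
Appendix~\ref{app:window}. A trigonometric polynomial means a function
$g(t)=\sum_{|k|\leq r}g_{k}e^{ikht}$ with some $h>0$.

\begin{proposition}
\label{prop:examples}There are positive definite states $\rho_{ABC}$, classical
on $A$ and on $B$, as follows.

\begin{enumerate}
\item[(i)] For each $q\in(0,1)$ and each real trigonometric polynomial $g$ with
$\min g=0$, there is one with
\begin{equation}
E_{\rho}(t)\leq g(t)+\log\frac{1}{1-q}\quad(t\in\mathbb{R}),\qquad
I(A;B|C)_{\rho}\geq q^{4}\int\beta(t)g(t)\,dt.
\end{equation}

\item[(ii)] For each $\varepsilon>0$ there is $c>0$ such that, for all
$a\geq1$ and $N\geq3$, there is one with $E_{\rho}(t)\leq\varepsilon$ for
$|t|\leq a$ and
\begin{equation}
I(A;B|C)_{\rho}\geq\frac{c\,Ne^{-2\pi a}}{a\sqrt{\log N}},\qquad
\log\dim B\leq c^{-1}a^{4}N\log N.
\end{equation}
\end{enumerate}
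\end{proposition}

Here is our main theorem.

\begin{theorem}
\label{thm:window}Let $a\geq0$ and $b\equiv1-\tanh(\pi a)$. Every positive
definite state with $\dim B\leq d$ satisfies
\begin{equation}
I(A;B|C)_{\rho}\leq\int_{-a}^{a}\beta(t)E_{\rho}(t)\,dt
+b\log\frac{e\,d^{2}}{b}.\label{eq:window-bound}
\end{equation}
Moreover, for fixed $\varepsilon>0$ and $\gamma\geq0$, as $d\to\infty$,
\begin{equation}
\Psi(\gamma\log\log d,\,d,\,\varepsilon)=
\begin{cases}
(\log d)^{1-2\pi\gamma+o(1)} & \text{if }\gamma<1/(2\pi),\\
\varepsilon+o(1) & \text{if }\gamma>1/(2\pi).
\end{cases}
\label{eq:threshold}
\end{equation}
\end{theorem}

\begin{proof}
For \eqref{eq:window-bound}, we run the interpolation argument of
\cite{Wil15,DW16} with a regularized input. Pick
\begin{equation}
\xi_{BC}\equiv\rho_{BC}+b\,\pi_{B}\otimes\rho_{C},\qquad
f(z)\equiv\Tr\big\{\rho_{ABC}\,\xi_{BC}^{-z}\rho_{C}^{z}\rho_{AC}^{-z}
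\rho_{ABC}^{z}\big\}.
\end{equation}
Then $f(0)=1$, $|f(it)|\leq1$, and
\begin{equation}
|f(1/2+it)|^{2}\leq\big\Vert\xi_{BC}^{-1/2}\rho_{C}^{1/2+it}
\rho_{AC}^{-1/2-it}\rho_{ABC}^{1/2}\big\Vert_{\infty}^{2}
=\exp D_{\max}\big(\rho_{ABC}\big\Vert\cR_{\rho_{AC}}^{t}(\xi_{BC})\big).
\end{equation}
We have $\cR_{\rho_{AC}}^{t}(\xi_{BC})=\tau_{t}+b\,\pi_{B}\otimes\rho_{AC}$.
Also $\rho_{ABC}\leq d^{2}\pi_{B}\otimes\rho_{AC}$, because
$\pi_{B}\otimes\rho_{AC}$ is the average of the conjugates of $\rho_{ABC}$ by
the $(\dim B)^{2}$ Weyl unitaries on $B$. The last max-relative entropy is
therefore at most $\min\{E_{\rho}(t),\log(d^{2}/b)\}$. On the other hand,
\begin{equation}
f'(0)=I(A;B|C)_{\rho}+D(\rho_{BC}\Vert\xi_{BC})
\geq I(A;B|C)_{\rho}-\log(1+b)\geq I(A;B|C)_{\rho}-b.
\end{equation}
Theorem~\ref{thm:hirschman}, with $u=E_{\rho}$ on $[-a,a]$ and
$u=\log(d^{2}/b)$ elsewhere, now gives \eqref{eq:window-bound}.

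Since $e^{-2\pi a}\leq b\leq2e^{-2\pi a}$, it follows that
\begin{equation}
\Psi(\gamma\log\log d,d,\varepsilon)\leq\varepsilon
+O\big((\log d)^{1-2\pi\gamma}\big).
\end{equation}
This gives the upper bounds in both cases of \eqref{eq:threshold}.

For the lower bound in the first case, apply
Proposition~\ref{prop:examples}(ii) with $a=\max\{1,\gamma\log\log d\}$ and
$N=(\log d)/(\log\log d)^{6}$. Then $\log\dim B=O(\log d/\log\log d)$, so that
$\dim B\leq d$ for large $d$. The conditional mutual information is at least a
positive constant times $(\log d)^{1-2\pi\gamma}/(\log\log d)^{8}$.

For the lower bound in the second case, let $C$ be trivial, let $B$ be uniform
on $\mathbb{Z}_{d}$, and let $A-B$ be independent of $B$ and uniform on
$k=\lceil de^{-\varepsilon}\rceil$ values. Then
$I(A;B)=E_{\rho}(t)=\log(d/k)$, which is at most $\varepsilon$ and tends to
$\varepsilon$. Mixing in an arbitrarily small amount of
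$\pi_{A}\otimes\pi_{B}$ makes the state positive definite without increasing
$E_{\rho}$.
\end{proof}

Next we allow an arbitrary weighting of the rotations, and ask for a bound that
does not involve any dimension.

\begin{theorem}
\label{thm:weights}Let $\mu$ be a finite positive Borel measure on
$\mathbb{R}$, and let $m\geq0$ be the largest number such that
$\mu(dt)\geq m\beta(t)\,dt$. Let $\bD$ be a continuous function of two positive
definite states with $D^{\sharp}\leq\bD\leq D_{\max}$, and set
$E_{\mu}(\rho)\equiv\int\bD(\rho_{ABC}\Vert\tau_{t})\,\mu(dt)$.

\begin{enumerate}
\item[(i)] If $m>0$, then $I(A;B|C)_{\rho}\leq E_{\mu}(\rho)/m$ for every
positive definite state. For $0\leq\lambda<1/m$, the difference
$I(A;B|C)_{\rho}-\lambda E_{\mu}(\rho)$ is unbounded above on such states.

\item[(ii)] If $m=0$, then for all $\varepsilon,K>0$ there is a positive
definite state, classical on $A$ and on $B$, with
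$E_{\mu}(\rho)\leq\varepsilon$ and $I(A;B|C)_{\rho}\geq K$.
\end{enumerate}
\end{theorem}

\begin{proof}
The inequality in (i) is immediate from Theorem~\ref{thm:RAW}, because
$\bD\geq D^{\sharp}\geq0$.

For the other claims, let $m'>m$. The signed measure $\mu-m'\beta\,dt$ is not
positive, so some continuous, compactly supported $g\geq0$ satisfies
\begin{equation}
\int g\,d\mu<m'\int\beta g\,dt.\label{eq:witness}
\end{equation}
Both measures are finite. By dominated convergence, \eqref{eq:witness} persists
when $g$ is made periodic with a sufficiently long period, and the periodic
function still has minimum zero. Approximate it uniformly by a real
trigonometric polynomial and subtract the minimum of that polynomial. We may
thus assume that $g$ is as in Proposition~\ref{prop:examples}(i), and we may
scale it so that $\int\beta g\,dt$ equals any given $N>0$. For every
$q\in(0,1)$ we obtain a state with
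\begin{equation}
I(A;B|C)_{\rho}\geq q^{4}N,\qquad
E_{\mu}(\rho)\leq m'N+\mu(\mathbb{R})\log\frac{1}{1-q}.
\end{equation}
For (i), choose $m'$ and $q$ with $q^{4}>\lambda m'$, and let $N\to\infty$. For
(ii), choose $q$ so that the last term is at most $\varepsilon/2$, then take
$N=K/q^{4}$ and $m'=\varepsilon/(2N)$.
\end{proof}

\begin{remark}
Every compactly supported measure, every singular measure, and every Gaussian
has $m=0$. A density proportional to $e^{-\kappa|t|}$, with $\kappa>0$, has
$m>0$ exactly when $\kappa\leq2\pi$. A probability measure gives the constant
one only if its density is $\beta$.
\end{remark}

\begin{remark}
If all three systems are classical, then
$I(A;B|C)_{\rho}=D(\rho_{ABC}\Vert\tau_{0})\leq E_{\rho}(0)$, and one rotation
is enough. The states in Proposition~\ref{prop:examples} are classical on $A$
and $B$. The need for many rotations thus arises as soon as the conditioning
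system is quantum.
\end{remark}

\section{Construction of the states}
\label{sec:construction}

The construction has three ingredients. The first two turn a pair of ordered
matrices into a tripartite state while keeping control of the operator order.
The third supplies a pair of matrices with a prescribed dependence on $t$.

\subsection{Dilution and regularization}
\label{sec:dilution}

Given a positive definite state $\sigma_{AC}$ and $q\in(0,1)$, add one level to
$A$ and define the \textit{diluted} state
\begin{equation}
\widetilde{\sigma}\equiv(1-q)\sigma_{C}\oplus q\,\sigma_{AC},
\end{equation}
where the first summand belongs to the new level. Its marginal on $C$ is still
$\sigma_{C}$. For $Y_{C}\geq0$ and $X_{AC}\geq0$ we have
\begin{equation}
\cR_{\widetilde{\sigma}}^{t}(Y)=(1-q)Y\oplus q\,\cR_{\sigma}^{t}(Y),\qquad
\Delta_{\widetilde{\sigma}}(Y\oplus X)\geq\Delta_{\sigma}(X).
\label{eq:dilution}
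\end{equation}
The equality follows from the definition. The two sides of the inequality
differ by $\Delta_{(1-q)\sigma_{C}\oplus q\sigma_{C}}(Y\oplus X_{C})\geq0$.

It will be enough to construct states for which $\rho_{AC}$ is positive
definite. Replacing $\rho$ by $(1-\delta)\rho+\delta\,\rho_{AC}\otimes\pi_{B}$
then gives a positive definite state with the same recovery maps. The added
term is recovered exactly, so every inequality $\rho\leq c\tau_{t}$ or
$\tau_{t}\leq c\rho$ with $c\geq1$ is preserved. The conditional mutual
information is continuous in $\delta$. We call this step
\textit{regularization}.

\subsection{Hiding one system among many}

The next lemma hides a special system at one of $n$ positions and lets $B$
record which. This idea is borrowed from the convex-split technique of
\cite{ADJ17}. We add cutoffs so that the mixture is dominated in the operator
order, and so that the recovery inequalities survive for all $t$ at once.

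\begin{lemma}
\label{lem:hiding}Let $\omega_{1}$ and $\omega-\omega_{1}$ be positive definite
operators on a space $\cH$, and set
\begin{equation}
G(z)\equiv\omega^{z}\omega_{1}^{-z},\qquad
\Lambda\equiv\Tr\{\omega\}\Vert\omega^{-1}\Vert_{\infty},\qquad
d_{0}\equiv2\dim\cH.
\end{equation}
Let $J\subseteq\mathbb{R}$, and let $\kappa:J\to[0,\infty)$ vanish at some
point. Suppose that a state $\xi$ and an operator $\theta\geq0$ on $\cH$
satisfy
\begin{equation}
G(1/2+it)\,\theta\,G(1/2+it)^{\dag}\leq e^{\kappa(t)}\xi\qquad(t\in J).
\label{eq:hypothesis}
\end{equation}
Set $\Gamma\equiv\Tr\{\theta[\log\omega-\log\omega_{1}]\}$. Then for each
$q\in(0,1)$ there is a positive definite state, classical on $A$ and on $B$,
with $\dim B=1+\lceil2d_{0}^{3}\Lambda^{2}/(1-q)^{2}\rceil$ and
\begin{equation}
E_{\rho}(t)\leq\kappa(t)+\log\frac{1}{1-q}\quad(t\in J),\qquad
I(A;B|C)_{\rho}\geq q^{3}\Gamma.
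\end{equation}
\end{lemma}

\begin{proof}
Rescale $\omega$ and $\omega_{1}$ together so that $\Tr\{\omega\}=1$. On a bit
and $\cH$, define
\begin{equation}
\sigma\equiv\proj{0}\otimes(\omega-\omega_{1})+\proj{1}\otimes\omega_{1},
\qquad\Theta\equiv\proj{1}\otimes\theta.
\end{equation}
The bit plays the role of $A$. Then $\Delta_{\sigma}(\Theta)=\Gamma$, and
\eqref{eq:hypothesis} says that $\Theta\leq e^{\kappa(t)}\cR_{\sigma}^{t}(\xi)$.
Put $\eta\equiv(1-q)/2$ and
$n\equiv\lceil d_{0}^{3}\Lambda^{2}/(2\eta^{2})\rceil$, and take $n$ copies of
this system. A subscript $j$ on a single-copy operator means that it acts on
copy $j$.

\textit{A cutoff before recovery.} Let
$\ell\equiv\omega^{-1/2}\xi\omega^{-1/2}$, so that $0\leq\ell\leq\Lambda$ and
$\Tr\{\omega\ell\}=1$. For $j=1,\ldots,n$, define on the copies other than $j$
\begin{equation}
x^{j}\equiv\frac{1}{n}\sum_{k\neq j}(\ell_{k}-1),\qquad
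F^{j}\equiv\Big(1+\eta+\frac{(x^{j})^{2}}{2\eta}\Big)^{-1},
\end{equation}
and let
$\xi^{j}\equiv(\omega^{\otimes n})^{1/2}\,\ell_{j}F^{j}\,
(\omega^{\otimes n})^{1/2}$. All the $\ell_{k}$ commute. Using
$x\leq\eta/2+x^{2}/(2\eta)$ and $\Lambda/n\leq\eta/2$, we find
\begin{equation}
(F^{j})^{-1}\geq1+x^{j}+\frac{\eta}{2}\geq\frac{1}{n}\sum_{k=1}^{n}\ell_{k}.
\end{equation}
Working in a common eigenbasis, this gives
$\frac{1}{n}\sum_{j}\ell_{j}F^{j}\leq1$. That is,
\begin{equation}
\frac{1}{n}\sum_{j}\xi^{j}\leq\omega^{\otimes n}.\label{eq:xi-average}
\end{equation}

\textit{A cutoff after recovery.} Let $U_{t}\equiv\sigma^{it}\omega^{-it}$, and
let $F_{t}^{j}$ be the conjugate of $F^{j}$ by $U_{t}^{\otimes(n-1)}$. Then
\begin{equation}
\cR_{\sigma^{\otimes n}}^{t}(\xi^{j})=\cR_{\sigma}^{t}(\xi)_{j}\otimes
(\sigma^{\otimes(n-1)})^{1/2}F_{t}^{j}\,(\sigma^{\otimes(n-1)})^{1/2}.
\end{equation}
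The conjugation replaces $\ell-1$ by $y_{t}\equiv U_{t}(\ell-1)U_{t}^{\dag}$.
This operator is Hermitian, is diagonal in the bit, and has
$\Tr\{\sigma y_{t}\}=0$. Let $Y_{1},\ldots,Y_{s}$ be a Hilbert--Schmidt
orthonormal basis of the real space of operators with these three properties,
so that $s\leq d_{0}^{2}$. Put
$\overline{Y}_{p}\equiv\frac{1}{n}\sum_{k\neq j}(Y_{p})_{k}$. Write
$y_{t}=\sum_{p}c_{p}Y_{p}$, where
$\sum_{p}c_{p}^{2}=\Vert y_{t}\Vert_{2}^{2}\leq d_{0}\Lambda^{2}$. The operator
Cauchy--Schwarz inequality gives
$(\sum_{p}c_{p}\overline{Y}_{p})^{2}\leq
d_{0}\Lambda^{2}\sum_{p}\overline{Y}_{p}^{2}$. Since inversion reverses the
operator order, for every $t$ we get
\begin{equation}
F_{t}^{j}\geq W^{j}\equiv\Big(1+\eta+\frac{d_{0}\Lambda^{2}}{2\eta}
\sum_{p}\overline{Y}_{p}^{2}\Big)^{-1}.
\end{equation}
Set
$\zeta^{j}\equiv(\sigma^{\otimes(n-1)})^{1/2}W^{j}(\sigma^{\otimes(n-1)})^{1/2}$
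and $\Theta^{j}\equiv\Theta_{j}\otimes\zeta^{j}$. We have shown that
\begin{equation}
\Theta^{j}\leq e^{\kappa(t)}\cR_{\sigma^{\otimes n}}^{t}(\xi^{j})
\qquad(t\in J).\label{eq:Theta}
\end{equation}
At a zero of $\kappa$, this and \eqref{eq:xi-average} give
$\frac{1}{n}\sum_{j}\Theta^{j}\leq\sigma^{\otimes n}$.

Each $Y_{p}$ has mean zero in $\sigma$ and norm at most one, so
$\Tr\{\sigma^{\otimes(n-1)}\overline{Y}_{p}^{2}\}\leq1/n$. Jensen's inequality
and the choice of $n$ then give $\Tr\{\zeta^{j}\}\geq1/(1+2\eta)=1/(2-q)$. By
\eqref{eq:tensor},
\begin{equation}
\Delta_{\sigma^{\otimes n}}(\Theta^{j})\geq\Gamma/(2-q).\label{eq:gain}
\end{equation}

\textit{The state.} Let
$\widetilde{\sigma}\equiv(1-q)\omega^{\otimes n}\oplus q\,\sigma^{\otimes n}$,
and pick
\begin{equation}
X^{j}\equiv\frac{q}{n}\big[(1-q)\xi^{j}\oplus q\,\Theta^{j}\big],\qquad
X^{0}\equiv\widetilde{\sigma}-\sum_{j=1}^{n}X^{j},\qquad
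\rho_{ABC}\equiv\sum_{j=0}^{n}X^{j}\otimes\proj{j}_{B}.
\end{equation}
The two bounds on averages show that
$(1-q)\widetilde{\sigma}\leq X^{0}\leq\widetilde{\sigma}$. Hence $\rho$ is a
state with $\rho_{AC}=\widetilde{\sigma}$, and
$\cR_{\widetilde{\sigma}}^{t}(X_{C}^{0})\geq(1-q)\widetilde{\sigma}
\geq(1-q)X^{0}$. For $j\geq1$ we have $X_{C}^{j}\geq\frac{q}{n}(1-q)\xi^{j}$, so
\eqref{eq:dilution} and \eqref{eq:Theta} give
\begin{equation}
\cR_{\widetilde{\sigma}}^{t}(X_{C}^{j})\geq(1-q)e^{-\kappa(t)}X^{j}
\qquad(t\in J).
\end{equation}
This proves the bound on $E_{\rho}$. Finally, \eqref{eq:classical-B},
\eqref{eq:dilution}, and \eqref{eq:gain} give
$I(A;B|C)_{\rho}\geq q^{2}\Gamma/(2-q)$. Since $1/(2-q)>q$, regularization
completes the proof.
\end{proof}

\subsection{A clock with a prescribed error}
\label{sec:clock}

We now take $\log\omega$ to be an energy ladder, on which a broad wave packet
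is almost invariant under shifts, as in \cite{Abe14}. The operator $\omega_{1}$
is obtained by conjugating $\omega$ with a function of the shift that has a
suitable analytic continuation. This is a finite-dimensional relative of the
inner-function construction of Longo and Witten \cite{LW11}.

Let $g(t)=\sum_{|k|\leq r}g_{k}e^{ikht}$ be non-negative, and let $\delta>0$.
Define
\begin{equation}
\varphi(z)\equiv\sum_{0<|k|\leq r}\varphi_{k}e^{khz},\qquad
\varphi_{k}\equiv\frac{g_{k}}{2\sinh(kh/2)}.
\end{equation}
Then $\varphi_{-k}=-\overline{\varphi_{k}}$. Comparing Fourier coefficients and
using \eqref{eq:beta}, we find for real $s$ that
\begin{equation}
\operatorname{Re}\varphi(is)=0,\quad
g_{0}+2\operatorname{Re}\varphi(1/2+is)=g(s),\quad
g_{0}+\varphi'(is)=\int\beta(t)g(s+t)\,dt.\label{eq:symbol}
\end{equation}

Let $S|j\rangle=|j+1\rangle$ be the shift on $\ell^{2}(\mathbb{Z})$, let
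$\Pi_{M}$ project onto $\cH\equiv\operatorname{span}\{|j\rangle:|j|\leq M\}$,
and set
\begin{equation}
\widehat{Z}(z)\equiv\sum_{0<|k|\leq r}\varphi_{k}e^{khz}S^{k},\qquad
Z(z)\equiv\Pi_{M}\widehat{Z}(z)\Pi_{M},
\end{equation}
with $Z(z)$ regarded as an operator on $\cH$. The Fourier transform that turns
$S$ into multiplication by $e^{ihs}$ turns $\widehat{Z}(z)$ into multiplication
by $\varphi(z+is)$. By \eqref{eq:symbol}, $Z(0)$ is anti-Hermitian and
$Z(1/2)+Z(1/2)^{\dag}\geq-g_{0}$. Pick
\begin{equation}
\omega\equiv\sum_{|j|\leq M}e^{hj}\proj{j},\qquad
\omega_{1}\equiv e^{-g_{0}-\delta}\,e^{Z(0)}\omega\,e^{-Z(0)}.
\end{equation}
Because $\omega^{z}Z(0)\omega^{-z}=Z(z)$, we have the exact formulas
\begin{equation}
G(z)=\omega^{z}\omega_{1}^{-z}=e^{(g_{0}+\delta)z}e^{Z(z)}e^{-Z(0)},\qquad
G'(0)=\log\omega-\log\omega_{1}.\label{eq:G}
\end{equation}
The bound on the Hermitian part of $Z(1/2)$ implies
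$\Vert e^{-Z(1/2)}\Vert_{\infty}\leq e^{g_{0}/2}$, as one sees by
differentiating $\Vert e^{-xZ(1/2)}v\Vert^{2}$ in $x$. Thus
$\Vert G(1/2)^{-1}\Vert_{\infty}^{2}\leq e^{-\delta}$, which means that
$\omega_{1}\leq e^{-\delta}\omega$. So the pair $\omega_{1},\omega$ is admissible
in Lemma~\ref{lem:hiding}.

\begin{proof}[Proof of Proposition~\ref{prop:examples}(i)]
Fix $g$ and $\delta$, and let $M\to\infty$. The unit vector
\begin{equation}
\psi\equiv\frac{1}{\sqrt{M+1}}\sum_{|j|\leq M}
\cos\Big(\frac{\pi j}{2M+2}\Big)|j\rangle
\end{equation}
satisfies $\Vert S^{k}\psi-\psi\Vert\leq3|k|/M$. Therefore
$Z(z)\psi=\varphi(z)\psi+O(1/M)$, uniformly on $|\operatorname{Re}z|\leq1/2$,
and $\Vert Z(z)\Vert_{\infty}$ is bounded there independently of $M$. For a
matrix $Z$ and a scalar $x$, Duhamel's formula gives
$\Vert(e^{Z}-e^{x})\psi\Vert\leq e^{\max\{\Vert Z\Vert_{\infty},|x|\}}
\Vert(Z-x)\psi\Vert$. Hence, uniformly on the same strip,
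\begin{equation}
G(z)\psi=e^{(g_{0}+\delta)z+\varphi(z)-\varphi(0)}\big(\psi+w(z)\big),\qquad
\Vert w(z)\Vert\leq c_{1}/M,\label{eq:eigenvector}
\end{equation}
where $w$ is holomorphic and $c_{1}$ does not depend on $M$.

By \eqref{eq:symbol}, the scalar factor has squared modulus $e^{\delta+g(t)}$
at $z=1/2+it$. Also
\begin{equation}
(\psi+w)(\psi+w)^{\dag}\leq\Xi\equiv(1+\delta)\psi\psi^{\dag}
+(1+1/\delta)\,c_{1}^{2}M^{-2}I_{\cH}.
\end{equation}
So \eqref{eq:hypothesis} holds with $J=\mathbb{R}$, $\kappa=g$,
$\xi=\Xi/\Tr\{\Xi\}$, and $\theta=e^{-\delta}\psi\psi^{\dag}/\Tr\{\Xi\}$. Since
$\dim\cH=2M+1$, we have $\Tr\{\Xi\}\to1+\delta$.

Cauchy's estimate gives $w'(0)=O(1/M)$. Differentiating \eqref{eq:eigenvector}
at zero and using \eqref{eq:symbol} and \eqref{eq:G}, we obtain
\begin{equation}
\lim_{M\to\infty}\Gamma=\frac{e^{-\delta}}{1+\delta}
\Big(\delta+\int\beta g\,dt\Big).
\end{equation}
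For small $\delta$ and large $M$ we thus have $\Gamma\geq q\int\beta g\,dt$, and
Lemma~\ref{lem:hiding} gives the required state.
\end{proof}

\section{Consequences and complements}
\label{sec:consequences}

\subsection{The unrotated Petz map}

Taking $\mu$ to be a point mass at zero in Theorem~\ref{thm:weights} disproves
the inequality $I(A;B|C)_{\rho}\leq E_{\rho}(0)$ conjectured in
\cite{BSW15,Wil15}. For this single rotation, dilution alone gives more. The
reconstruction can be close to the state from both sides, and all three systems
can have comparable dimensions.

\begin{theorem}
\label{thm:petz}For every $\varepsilon\in(0,1]$ and $n\geq1$, there is a
positive definite state with $\dim B=\dim C=2^{n}$ and $\dim A=2^{n}+1$ such
that
\begin{equation}
e^{-\varepsilon}\tau_{0}\leq\rho_{ABC}\leq e^{\varepsilon}\tau_{0},\qquad
I(A;B|C)_{\rho}\geq\frac{\varepsilon}{4}\Big(\frac{n}{20}-1\Big).
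\end{equation}
\end{theorem}

\begin{proof}
On qubits, let $\sigma_{AC}=\operatorname{diag}(3,1,1,3)/8$ and
$\xi_{BC}=\frac{1}{2}(\proj{0}\otimes\proj{+}+\proj{1}\otimes\proj{-})$. The
channel $\Tr_{A}\circ\cR_{\sigma}^{0}$ multiplies off-diagonal entries by
$\sqrt{3}/2$. With $h_{2}$ the binary entropy, the conditional mutual
information of $\cR_{\sigma}^{0}(\xi)$ is
\begin{equation}
h_{2}(1/4)+h_{2}\big((2-\sqrt{3})/4\big)-\log2=0.1149\ldots>1/10.
\end{equation}
Let $\cR\equiv\cR_{\sigma^{\otimes n}}^{0}$,
$\mathcal{T}\equiv\Tr_{A}\circ\cR$, and $q\equiv\varepsilon/4$. Pick
\begin{equation}
\overline{\xi}\equiv\sum_{k\geq0}2^{-k-1}\mathcal{T}^{k}(\xi^{\otimes n}),
\qquad\rho\equiv\big[\overline{\xi}-q\,\mathcal{T}(\overline{\xi})\big]\oplus
q\,\cR(\overline{\xi}).
\end{equation}
Since $\mathcal{T}(\overline{\xi})\leq2\overline{\xi}$, the first summand lies
between $(1-2q)\overline{\xi}$ and $\overline{\xi}$. We have
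$\rho_{BC}=\overline{\xi}$, and $\rho_{AC}$ is the dilution of
$\sigma^{\otimes n}$. So $\tau_{0}=(1-q)\overline{\xi}\oplus
q\,\cR(\overline{\xi})$, and both operator inequalities follow.

The state $\cR(\overline{\xi})$ is an equal mixture of
$\cR_{\sigma}^{0}(\xi)^{\otimes n}$ and another state with the same marginal on
$AC$. Mixing two states raises $H(A|BC)$ above its average by at most $\log2$.
Hence $\cR(\overline{\xi})$ has conditional mutual information at least
$n/20-\log2$. By \eqref{eq:classical-B} and \eqref{eq:dilution}, that of $\rho$
is at least $q(n/20-\log2)$. Regularization completes the proof.
\end{proof}

\begin{remark}
The growth $\varepsilon\log\dim B$ is optimal up to a constant factor. If
$E_{\rho}(0)\leq\varepsilon$, then
$\frac{1}{2}\Vert\rho-\tau_{0}\Vert_{1}\leq\varepsilon$, and the continuity
bound \cite[Eq.~(26)]{SR18} gives
$I(A;B|C)_{\rho}\leq2\varepsilon\log\dim B+2\log2$.
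\end{remark}

\subsection{Other relative entropies}

For $\alpha>1$, the quantity $D_{\alpha,z}$ is non-increasing in $z$, by the
Araki--Lieb--Thirring inequality. Theorem~\ref{thm:RAW} therefore holds with
$D_{\alpha,z}$ in place of $D^{\sharp}$ whenever $0<z\leq\alpha-1$. We show that
no other member of the family gives a dimension-independent converse. We also
treat the geometric R\'{e}nyi relative entropy
\begin{equation}
\widehat{D}_{\alpha}(\rho\Vert\tau)\equiv\frac{1}{\alpha-1}\log
\Tr\big\{\rho\,(\rho^{-1/2}\tau\rho^{-1/2})^{1-\alpha}\big\},
\end{equation}
for which the converse holds at $\alpha=2$, since $\widehat{D}_{2}=D_{2,1}$.

\begin{theorem}
\label{thm:divergences}Let $\bD$ be either $D_{\alpha,z}$ with
$\alpha\in(0,1)\cup(1,\infty)$ and $z>\max\{0,\alpha-1\}$, or
$\widehat{D}_{\alpha}$ with $\alpha\in(1,2)$. For all $\varepsilon,K>0$ there is
a positive definite state with
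\begin{equation}
\sup_{t\in\mathbb{R}}\bD(\rho_{ABC}\Vert\tau_{t})\leq\varepsilon,\qquad
I(A;B|C)_{\rho}\geq K.
\end{equation}
\end{theorem}

\begin{proof}
Write $\bD=\frac{1}{\alpha-1}\log Q$. The trace function $Q$ is unitarily
invariant, jointly homogeneous of degree one, additive on direct sums, and
multiplicative on tensor products.

We first work with qubits $A$ and $C$. Let
$u=\sqrt{1-\delta}\,|00\rangle+\sqrt{\delta}\,|11\rangle$ with
$\delta\in(0,1)$, and let $v$ be a unit vector orthogonal to $u$ in the span of
$|00\rangle$ and $|11\rangle$. For $s,\lambda>0$ and small $\eta>0$, pick
\begin{equation}
\sigma\equiv s\,uu^{\dag}+\proj{01}+\eta\,(vv^{\dag}+\proj{10}),\qquad
X\equiv(1-3\lambda\eta)\,uu^{\dag}+\lambda\eta\,(I-uu^{\dag}).
\end{equation}
These operators commute, and their marginals on $C$ are diagonal. Thus
$\cR_{\sigma}^{t}(X_{C})=\sigma^{it}X'\sigma^{-it}$, where
$X'\equiv\sigma^{1/2}Y\sigma^{1/2}$ and $Y\equiv X_{C}\sigma_{C}^{-1}$. As
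$\eta\to0$,
\begin{equation}
Y\to\operatorname{diag}\Big(\frac{1}{s},\frac{\delta}{1+s\delta}\Big),\quad
\Delta_{\sigma}(X)\to\delta\log\frac{1+s\delta}{s\delta},\quad
u^{\dag}X'u\to f\equiv1-\delta+\frac{s\delta^{2}}{1+s\delta}.
\label{eq:limits}
\end{equation}
Note that $1-\delta\leq f\leq1$.

The vectors $|01\rangle$ and $|10\rangle$ are common eigenvectors of $X$ and
$X'$, and their contributions to $Q(X\Vert X')$ tend to zero. In the basis
$u,v$, the remaining block of $X'$ is
\begin{equation}
\begin{pmatrix}
s\,Y_{uu} & \sqrt{s\eta}\,Y_{uv}\\
\sqrt{s\eta}\,Y_{vu} & \eta\,Y_{vv}
\end{pmatrix}.\label{eq:block}
\end{equation}
The limit of $Y$ is positive definite. So this block has one eigenvalue tending
to $f$, with eigenvector tending to $u$, and one eigenvalue of exact order
$\eta$, whose eigenvector has overlap $O(\sqrt{\eta})$ with $u$.

For $D_{\alpha,z}$, take $\lambda=1$. The small eigenvalue contributes to
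$X^{\alpha/2z}(X')^{(1-\alpha)/z}X^{\alpha/2z}$ a term of norm
\begin{equation}
O\big(\eta^{(1-\alpha)/z}(\eta+\eta^{\alpha/z})\big),
\end{equation}
which tends to zero because $z>\alpha-1$. Hence
$Q(X\Vert X')\to f^{1-\alpha}$.

For $\widehat{D}_{\alpha}$, first let $\eta\to0$ with $\lambda$ fixed. The block
of $X^{-1/2}X'X^{-1/2}$ tends to a matrix $P_{\lambda}$ of the form
\eqref{eq:block}, with $1/\lambda$ in place of $\eta$. So
$Q(X\Vert X')\to u^{\dag}P_{\lambda}^{1-\alpha}u$. The small eigenvalue of
$P_{\lambda}$ contributes $O(\lambda^{\alpha-2})$ to this limit, which therefore
tends to $f^{1-\alpha}$ as $\lambda\to\infty$.

In both cases, choosing $\delta$, $s$, $\lambda$, and $\eta$ in that order and
using \eqref{eq:limits}, we can arrange that
\begin{equation}
\Delta_{\sigma}(X)\geq K,\qquad\frac{Q(X\Vert X')-1}{\alpha-1}<\varepsilon.
\end{equation}

Now normalize $\sigma$. For large $n$, let $\rho$ be the $n$th tensor power of
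the positive definite state
$(\sigma-X/n)\otimes\proj{0}_{B}+(X/n)\otimes\proj{1}_{B}$. By
\eqref{eq:classical-B}, $I(A;B|C)_{\rho}\geq\Delta_{\sigma}(X)\geq K$. Since $X$
commutes with $\sigma$, the value $\bD(\rho\Vert\tau_{t})$ does not depend on
$t$. The function $Q$ is smooth at $(\sigma,\sigma)$, with differential
$(H,H')\mapsto\alpha\Tr\{H\}+(1-\alpha)\Tr\{H'\}$. Thus
$Q(\sigma-X/n\Vert\sigma-X'/n)=1-1/n+O(n^{-2})$, and
\begin{equation}
\bD(\rho\Vert\tau_{t})=\frac{n}{\alpha-1}\log\Big(1+\frac{Q(X\Vert X')-1}{n}
+O(n^{-2})\Big).
\end{equation}
This is less than $\varepsilon$ for large $n$.
\end{proof}

\begin{remark}
Every pair of positive definite states is the image under a channel of a
classical pair whose R\'{e}nyi divergence of order $\alpha$ equals
$\widehat{D}_{\alpha}$ \cite{Mat13}. The conclusion of
Theorem~\ref{thm:divergences} therefore holds for every quantum extension of a
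classical R\'{e}nyi divergence of order in $(0,2)$ that obeys data processing.
This includes the quantum relative entropy and the Belavkin--Staszewski
relative entropy.
\end{remark}

\subsection{Concavity of conditional entropy and relative entropy differences}

Since $B$ is classical in Proposition~\ref{prop:examples}, each of those states
describes an ensemble $\{p_{b},\rho_{AC}^{b}\}$ with average $\sigma_{AC}$. In
these terms,
\begin{equation}
I(A;B|C)_{\rho}=H(A|C)_{\sigma}-\sum_{b}p_{b}H(A|C)_{\rho^{b}},\qquad
E_{\rho}(t)=\max_{b}D_{\max}\big(\rho_{AC}^{b}\big\Vert
\cR_{\sigma}^{t}(\rho_{C}^{b})\big).
\end{equation}
Our lower bounds thus apply also to the converse for concavity of conditional
entropy in \cite[Section~5.2]{Wil15}. By \eqref{eq:classical-B}, some member of
the ensemble has $\Delta_{\sigma}(\rho^{b})\geq I(A;B|C)_{\rho}$. Applying this
to Proposition~\ref{prop:examples}(ii) shows that the supremum in the upper
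bound of \cite[Theorem~4]{Wil15} cannot be restricted to a bounded interval.

\begin{corollary}
For all $a,\varepsilon,K>0$ there are positive definite states $\rho_{AC}$ and
$\sigma_{AC}$ such that
\begin{equation}
\max_{|t|\leq a}D_{\max}\big(\rho_{AC}\big\Vert\cR_{\sigma}^{t}(\rho_{C})\big)
\leq\varepsilon,\qquad
D(\rho_{AC}\Vert\sigma_{AC})-D(\rho_{C}\Vert\sigma_{C})\geq K.
\end{equation}
\end{corollary}

\section{Discussion}
\label{sec:discussion}

The rotation parameter and the density $\beta$ entered the converse bounds of
\cite{Wil15,DW16,SBT17,RAW26} through complex interpolation, and one could have
taken them for artifacts of that method. Our results show that they belong to
the problem. The density $\beta$ is the least admissible weight, and its decay
rate $2\pi$ fixes how much conditional mutual information a finite range of
rotations can miss.

Several questions remain. In the states behind Theorem~\ref{thm:window}, the
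dimensions of $A$ and $C$ are at least exponential in that of $B$. We do not
know the threshold when all three dimensions are bounded by $d$, except that
Theorem~\ref{thm:petz} handles the single rotation $t=0$. We have not
determined the behavior at $\gamma=1/(2\pi)$. Finally, our examples on an
interval give only the inequality $\rho\leq e^{\varepsilon}\tau_{t}$. It is open
whether the two-sided condition
$e^{-\varepsilon}\tau_{t}\leq\rho\leq e^{\varepsilon}\tau_{t}$ on an interval
bounds the conditional mutual information independently of dimension.

\appendix

\section{The clock on a finite range of rotations}
\label{app:window}

Here we prove Proposition~\ref{prop:examples}(ii). The task is to keep the
ladder of Section~\ref{sec:clock} short, with length nearly linear in $\max g$.
All implied constants, and $c_{2},c_{3}>0$, are absolute.

\textit{The function $g$.} Given $a\geq1$ and $N\geq3$, pick $\delta=1$ and
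\begin{equation}
h\equiv\frac{\pi}{a+2},\qquad T\equiv\frac{2\pi}{h},\qquad
r\equiv\lceil4h^{-2}\log N\rceil,\qquad g(t)\equiv N\sin^{2r}(ht/2).
\end{equation}
Then $g$ has period $T$ and degree $r$, $0\leq g\leq N$, and
$\sum_{k}|g_{k}|=N$. Since $\cos(h/2)\leq e^{-h^{2}/8}$,
\begin{equation}
g(t)\leq N\cos^{2r}(h/2)\leq1\qquad(|t|\leq a+1).\label{eq:small}
\end{equation}
Since $\cos^{2r}x\geq1-rx^{2}$, we have $g\geq3N/4$ within distance
$1/(h\sqrt{r})$ of the point $a+2$. This distance lies between
$1/\sqrt{6\log N}$ and $1/2$. Using
$\beta(t)\geq\frac{\pi}{2}e^{-2\pi|t|}$, we find
\begin{equation}
\overline{g}(s)\equiv\int\beta(t)g(s+t)\,dt\geq
\frac{c_{2}Ne^{-2\pi a}}{\sqrt{\log N}}\qquad(|s|\leq1/2).\label{eq:large}
\end{equation}

\textit{A filter.} Let $x_{0}$ be the midpoint of $\sin^{2}(h/4)$ and
$\sin^{2}(h/2)$. The distance between these two numbers is of exact order
$h^{2}$. Let $\chi(s)$ be the probability of at most $Lx_{0}$ successes in $L$
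independent trials, each with success probability $\sin^{2}(hs/2)$. This is a
trigonometric polynomial of degree at most $L$ with values in $[0,1]$. By
Hoeffding's inequality, there is $L=O(Nh^{-4})$ such that
\begin{equation}
\chi(s)\geq1/2\quad(|s|\leq1/2),\qquad
\chi(s)\leq e^{-N}\quad(1\leq|s|\leq T/2).\label{eq:filter}
\end{equation}
Let $\widehat{\chi}$ be the operator on $\ell^{2}(\mathbb{Z})$ that the Fourier
transform turns into multiplication by $\chi$.

\textit{The ends of the ladder.} For $|\operatorname{Re}z|\leq1/2$, both $Z(z)$
and $\widehat{Z}(z)$ have norm at most
\begin{equation}
\sum_{k\neq0}\frac{|g_{k}|}{1-e^{-|k|h}}\leq R\equiv\frac{2N}{h},
\end{equation}
where we used $h\leq\pi/3$. Pick
\begin{equation}
\nu\equiv\lceil12R\rceil,\qquad M_{0}\equiv\max\{L,r\nu\},\qquad
M\equiv3M_{0}=O(a^{4}N\log N).
\end{equation}
Let $\widehat{G}(z)$ be given by the exponential formula in \eqref{eq:G} with
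$\widehat{Z}$ in place of $Z$, and let $v$ be supported in $|j|\leq2M_{0}$.
Expand the two operator exponentials in $G(z)v$ and in $\widehat{G}(z)v$. Each
factor enlarges the support by at most $r$, so the terms of total degree at
most $\nu$ agree. Since $g_{0}\leq N$ and $\nu\geq22N$, for
$|\operatorname{Re}z|\leq1/2$ we get
\begin{equation}
\Vert(G(z)-\widehat{G}(z))v\Vert\leq2e^{(N+1)/2}\sum_{p>\nu}
\frac{(2R)^{p}}{p!}\,\Vert v\Vert\leq2^{1-\nu}e^{(N+1)/2}\Vert v\Vert
\leq\frac{\Vert v\Vert}{2}.\label{eq:ends}
\end{equation}
Cauchy's estimate on the circle $|z|=1/2$ then gives
\begin{equation}
\Vert(G'(0)-\widehat{G}'(0))v\Vert\leq\Vert v\Vert.\label{eq:ends-derivative}
\end{equation}
By \eqref{eq:symbol}, $\widehat{G}(1/2+it)$ is multiplication by a function of
$s$ with modulus $e^{(1+g(s+t))/2}$, and $\widehat{G}'(0)$ is multiplication by
$1+\overline{g}(s)$.

\textit{The operators $\xi$ and $\theta$.} Let
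$V\equiv\widehat{\chi}\,\Pi_{M_{0}}$. This is a contraction whose range is
supported in $|j|\leq2M_{0}$. For $|t|\leq a$, we obtain from \eqref{eq:small},
\eqref{eq:filter}, and \eqref{eq:ends} that
\begin{equation}
\Vert G(1/2+it)V\Vert_{\infty}\leq\max_{|s|\leq T/2}\chi(s)\,e^{(1+g(s+t))/2}
+\frac{1}{2}\leq e+\frac{1}{2}<4.
\end{equation}
So \eqref{eq:hypothesis} holds with $J=[-a,a]$, $\kappa=0$, and
\begin{equation}
\xi\equiv\frac{I_{\cH}}{2M+1},\qquad\theta\equiv\frac{VV^{\dag}}{16(2M+1)}.
\end{equation}
For each $|j|\leq M_{0}$, the vector $v=V|j\rangle$ satisfies, by
\eqref{eq:ends-derivative},
\begin{equation}
v^{\dag}G'(0)v\geq\frac{1}{T}\int_{-T/2}^{T/2}\chi(s)^{2}\,
(1+\overline{g}(s))\,ds-\Vert v\Vert^{2}
=\frac{1}{T}\int_{-T/2}^{T/2}\chi(s)^{2}\,\overline{g}(s)\,ds.
\end{equation}
Sum over $j$, and use \eqref{eq:large}, \eqref{eq:filter},
$\overline{g}\geq0$, and $(2M_{0}+1)/(2M+1)\geq1/3$. This gives
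\begin{equation}
\Gamma=\Tr\{\theta\,G'(0)\}\geq\frac{c_{3}Ne^{-2\pi a}}{a\sqrt{\log N}}.
\end{equation}

Finally, apply Lemma~\ref{lem:hiding} with $q=1-e^{-\varepsilon}$. The
resulting state has $E_{\rho}\leq\varepsilon$ on $[-a,a]$ and
$I(A;B|C)_{\rho}\geq q^{3}\Gamma$. Here $d_{0}=4M+2$ and
$\Lambda\leq(2M+1)e^{2hM}$, so that
$\log\dim B\leq2\varepsilon+O(M)=2\varepsilon+O(a^{4}N\log N)$. This proves
Proposition~\ref{prop:examples}(ii).\qed

\end{document}
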